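# A Short Proof of the Block Diagonal Property of SSQP via Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem on Subspace Segmentation via Quadratic Programming (SSQP), due to Wang et al. (2011). It states that, for pairwise orthogonal subspaces and a positive regularization weight, every optimal coefficient matrix is block diagonal once the data are grouped by subspace. We prove it from one derivative and one sign check. Every datum used in an optimal representation has a positive inner product with the residual, and orthogonality makes this impossible for the data used from a wrong subspace. We also show by a four-point example that a large regularization weight cannot in general replace orthogonality.

## Introduction

Many clustering tasks in computer vision, such as grouping motion trajectories or face images, involve data that lie near several linear subspaces. The noise-free version of the task is the following.

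**Definition 1.** *(Subspace Segmentation) Each column of $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]\in\mathbb R^{D\times N}$ belongs to one of the unknown linear subspaces $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$. The goal is to recover from $\mathbf X$ the grouping of the columns by subspace.*

Sparse subspace clustering (Elhamifar and Vidal 2009), low-rank representation (Liu, Lin, and Yu 2010) and SSQP (Wang et al. 2011) all compute a matrix $\mathbf Z$ with $\mathbf X\approx\mathbf{XZ}$ and pass it to spectral clustering. The basic guarantee sought for such a method is the *block diagonal property*: $z_{ij}=0$ whenever $\mathbf x_i$ and $\mathbf x_j$ come from different subspaces.

### Prior work

The closest earlier arguments fall into two groups.

**Deletion arguments.** Wang et al. (2011) split a minimizer into its block diagonal part and a remainder. They expand the loss and the regularizer along this splitting, show that deleting the remainder increases neither, and conclude from the case of equality. Lu et al. (2012, Theorem 3) extend the result to regularizers satisfying their enforced block diagonal conditions, referring to the same proof. Lu et al. (2019) develop these conditions for exact representation with independent subspaces.

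The tersest form of this argument known to us is a remark of Oswal and Nowak (2018, Section 1.4) on ordered weighted $\ell_1$ regression: data from orthogonal subspaces cannot improve the fit, and they add to the penalty. A full proof along these lines constructs a competing solution and makes two estimates, a Pythagorean one for the loss and a strict one for the regularizer.

**Optimality conditions.** Reading the support of a solution from inner products with the residual is a standard idea in sparse regression. In subspace clustering it underlies the dual certificates of Wang and Xu (2013) and the oracle region of You et al. (2016). These analyses concern other regularizers. They first solve a problem restricted to the correct subspace and then check that no outside datum can enter.

### Our contributions

We prove the SSQP theorem, with its original hypotheses and conclusion, by applying the first-order condition to the minimizer itself. The proof needs no competing solution, no splitting of the objective, no case of equality and no restricted problem. Its only tool is that a derivative vanishes at an interior minimum.

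Neither the theorem nor the first-order condition is new. The contribution is the direct passage from one to the other, which we have not seen written down. It replaces the five displayed steps of the published proof by two one-line relations. Against the tersest deletion argument the saving is smaller: one sign check takes the place of a construction and two estimates.

Wang et al. also suggest, outside the statement of their theorem, that a large regularization weight can substitute for orthogonality. We give a counterexample.

## Subspace Segmentation via Quadratic Programming

This section recalls the program, proves the theorem, and then examines its two hypotheses.

### Quadratic programming formulation

For a weight $\lambda>0$, SSQP solves

$$
\begin{array}{ll}
\min_{\mathbf Z} & f(\mathbf Z)=\|\mathbf{XZ}-\mathbf X\|_F^2+\lambda\|\mathbf Z^T\mathbf Z\|_1\\
\text{s.t.} & \mathbf Z\ge\mathbf 0,\quad \mathsf{diag}(\mathbf Z)=\mathbf 0,
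\end{array}\tag{1}
$$

where $\|\cdot\|_1$ is the sum of the absolute values of the entries. Denote the residuals and the row sums by

$$
\mathbf r_j=\mathbf x_j-\sum_i z_{ij}\mathbf x_i,\qquad s_i=\sum_j z_{ij}.
$$

For $\mathbf Z\ge\mathbf 0$ we have $\|\mathbf Z^T\mathbf Z\|_1=\sum_{i,j,k}z_{ij}z_{ik}=\sum_i s_i^2$. On the feasible set, the objective is therefore the polynomial

$$
f=\sum_j\|\mathbf r_j\|_2^2+\lambda\sum_i s_i^2,
\qquad\text{with}\qquad
\frac{\partial f}{\partial z_{ij}}=2\,(\lambda s_i-\mathbf x_i^T\mathbf r_j).\tag{2}
$$

This is the gradient that Wang et al. compute for their solver. A minimizer exists because the feasible set is closed and $f\ge\lambda\|\mathbf Z\|_F^2$ on it.

### Block diagonal property

**Theorem 2** (Wang et al. 2011). *Let $\lambda>0$, and let $\mathcal S_1,\dots,\mathcal S_n$ be pairwise orthogonal. Let $\mathbf\Gamma$ be a permutation matrix with $\mathbf{X\Gamma}=[\tilde{\mathbf X}_1,\dots,\tilde{\mathbf X}_n]$, where the $N_\alpha$ columns of $\tilde{\mathbf X}_\alpha$ belong to $\mathcal S_\alpha$. Then every minimizer $\mathbf Z$ of Problem (1) has $z_{ij}=0$ whenever $\mathbf\Gamma$ places columns $i$ and $j$ in different blocks. Equivalently, $\mathbf\Gamma^{-1}\mathbf Z\mathbf\Gamma$ is block diagonal, with square blocks of sizes $N_1,\dots,N_n$.*

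*Proof.* A positive entry of $\mathbf Z$ can be moved slightly in either direction within the feasible set, so the derivative (2) vanishes there. Hence

$$
z_{ij}>0\quad\Longrightarrow\quad \mathbf x_i^T\mathbf r_j=\lambda s_i>0.\tag{3}
$$

Fix $j$, let $I$ be the index set of a block not containing $j$, and put $\mathbf v=\sum_{i\in I}z_{ij}\mathbf x_i$. The vector $\mathbf r_j+\mathbf v$ is a combination of data from the other blocks, so it is orthogonal to $\mathbf v$. If $z_{ij}>0$ for some $i\in I$, then (3) gives

$$
0<\sum_{i\in I}z_{ij}\,\mathbf x_i^T\mathbf r_j=\mathbf v^T\mathbf r_j=-\|\mathbf v\|_2^2,
$$

which is impossible. □

The proof assumes nothing about uniqueness of the minimizer, normalization of the data or sampling density. It allows zero and repeated columns.

**The weight must be positive.** This hypothesis is implicit in the original statement. Take $\lambda=0$ and $\mathbf X=[\mathbf a,\mathbf b,-\mathbf b]$, where $\mathbf a$ and $\mathbf b$ are nonzero and orthogonal. Distinct columns have nonpositive inner products, so every feasible matrix satisfies $f(\mathbf Z)\ge\|\mathbf X\|_F^2$. Equality holds when $z_{21}=z_{31}=1$ and all other entries vanish. This minimizer is not block diagonal.

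**A large weight does not replace orthogonality.** Let $\mathbf a,\mathbf b$ be unit vectors with $\mathbf a^T\mathbf b=1/2$, and let $\mathbf X=[\mathbf a,\mathbf a,3\mathbf b,3\mathbf b]$. The two lines are independent, and each datum is represented exactly by its twin. Nevertheless, no minimizer is block diagonal when $\lambda>15$.

To see this, note that on block diagonal feasible matrices $f$ separates into four one-variable quadratics. They are minimized only at

$$
z_{12}=z_{21}=\frac1{1+\lambda},\qquad z_{34}=z_{43}=\frac9{9+\lambda}.
$$

At this matrix $s_1=1/(1+\lambda)$ and $\mathbf r_3=3\lambda\mathbf b/(9+\lambda)$, so (2) gives

$$
\frac{\partial f}{\partial z_{13}}=\frac{2\lambda}{1+\lambda}-\frac{3\lambda}{9+\lambda}=\frac{\lambda(15-\lambda)}{(1+\lambda)(9+\lambda)}<0 .
$$

Increasing $z_{13}$ slightly therefore improves on the best block diagonal matrix. The sufficient inequality that Wang et al. give for the non-orthogonal case involves the minimizer, which itself depends on $\lambda$. The example shows that it cannot always be met by taking $\lambda$ large.

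## Conclusions

For orthogonal subspaces and a positive weight, the block diagonal property of SSQP follows from a conflict of signs. Optimality forces each datum in use to have a positive inner product with the residual. Orthogonality forces the total contribution of a wrong subspace to have a nonpositive one. Without orthogonality the property can fail for all large weights, even for two independent lines.
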